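\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Subgame Perfect Implementation by Sequential Games Is Not a Local Property, Even on the Full Domain of Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In 2007, Le Roux separated finite sequential games from the agents' preferences and proved that every game has a subgame perfect equilibrium exactly when the preferences are acyclic. Each game thereby implements a rule that selects an equilibrium outcome for every acyclic preference profile. For totally ordered preferences, describing these rules is the classical problem of implementation via backward induction. The standard conditions for neighbouring notions of implementation compare two profiles at a time. This paper proves that no fixed number of profiles suffices for finite sequential games without chance moves, even with two agents and even for rules defined on all profiles. More precisely, for two or more agents and every large enough number $m$ of outcomes, there is a unanimous rule that no game implements, although any $\Omega(m/\log^2 m)$ of its values are implemented together by a single game. This holds on the domain of all strict total orders, on that of all acyclic preferences, and on every domain in between. The rule is not Pareto efficient. The proof builds preferences that force every game to commit an error, and games that move their error out of sight of any few profiles.
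\end{abstract}

\emph{Abstract sequential game, subgame perfect equilibrium, backward induction, implementation, acyclic preference, local characterisation}

\section{Introduction}

\subsection{Sequential Games and Abstract Outcomes}

In 1953, Kuhn~\cite{Kuhn53} showed by backward induction that finite games of perfect information have pure equilibria. In 2007, Le Roux~\cite{LeRoux07} put abstract outcomes at the leaves and gave each agent an arbitrary binary relation over them. He proved that acyclicity of these relations is equivalent to existence of Nash equilibria in all games, and also to existence of subgame perfect equilibria. The equilibria are found by extending the preferences to total orders and then running backward induction.

In that formalism a game contains no preferences. It is a program that takes a preference profile as input and returns an equilibrium outcome. Le Roux's theorem identifies the inputs that all such programs accept. This paper is about the functions that they compute.

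\subsection{Implementation in Short}

A function from preference profiles to outcomes is called a rule, or a social choice function. The question of which rules are computed by backward induction is discussed in Moulin's 1983 book~\cite{Moulin83}. In 1992, Herrero and Srivastava~\cite{HS92} gave a necessary and sufficient condition.

For related notions of implementation, the standard conditions are \emph{local}: they inspect the rule at a fixed number of profiles at a time. Maskin's monotonicity~\cite{Maskin99} for Nash implementation compares two profiles. So does the condition of Abreu and Sen~\cite{AS90} for subgame perfect implementation with simultaneous moves. The closest setting is that of voting agendas, which are trees whose choices are made by majority. In 1996, Srivastava and Trick~\cite{ST96} conjectured that implementability by agendas is settled by pairs of profiles. In 2012, Horan~\cite{Horan12} proved that a pairwise condition is indeed necessary and sufficient.

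One may therefore hope for a local characterisation for sequential games, with a number of profiles that depends only on the number of agents. The most favourable case is the full domain, where the rule is defined on all profiles of total orders. A counterexample on a restricted domain says little about that case, since the missing profiles might expose its defect through a chain of local comparisons.

\subsection{Contribution}

The main result, Theorem~\ref{thm:main}, rules out such a characterisation. There is a constant $\gamma>0$ with the following property.

\begin{quote}
For every $n\geq 2$ and every large enough $m$, there is a unanimous rule for $n$ agents and $m$ outcomes, defined on all profiles of strict total orders, that no sequential game implements, but whose restriction to any $\gamma m/\log^2 m$ profiles is implementable.
\end{quote}

The same holds on every larger domain of acyclic profiles, where implementing means having the prescribed outcome as a subgame perfect equilibrium outcome. Games are finite, have perfect information, and involve no lotteries.

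The proof has two halves. The first half designs test profiles such that a game passing all the tests would have to simulate an impossible run of a small machine. The second half simulates ordinary runs by games that fail at most one test. It shows that an \emph{arbitrary} profile learns very little about which test this is.

Some ingredients have known ancestors. Combining the strategies of two equilibria is the basic argument of two-agent implementation~\cite{MR90,DS91}. Kozik~\cite{Kozik08} encoded machines in composition problems, with operations designed for the purpose. Here the only operations are the two agents' choices. Moving a defect away from a limited observer is familiar from~\cite{CFI92}. Taking best elements of mutually consistent sets is the argument of Jeavons and Cooper~\cite{JC95}. Last, the question is a game-theoretic analogue of finite relatedness in universal algebra~\cite{DJPS11}. Unlike those of~\cite{LeRoux07}, the proofs below have not been checked by a proof assistant.

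\subsection{Contents}

Section~\ref{sect:pre} gives the definitions. Section~\ref{sect:nash} shows that the same question for two agents and Nash equilibria has the opposite answer. Section~\ref{sect:machine} describes the machine. Section~\ref{sect:tests} turns it into test profiles that no game passes. Section~\ref{sect:runs} turns its runs into games. Section~\ref{sect:see} bounds what a profile can learn from these games. Section~\ref{sect:main} defines the rule and proves the theorem.

\section{Preliminaries\label{sect:pre}}

\subsection{Games and Equilibria}

Let $O$ be a set of $m$ outcomes. A \emph{game} is either a leaf labelled with an outcome, or a node owned by an agent together with a finite non-empty list of games, its children. An outcome may label many leaves. The game where agent $i$ chooses between $g$ and $g'$ is written $g\vee_i g'$.

A \emph{profile} gives each agent a binary relation over $O$, his preference. It is \emph{acyclic} if all these relations are acyclic, and \emph{total} if all are strict total orders. A \emph{strategy profile} chooses a child at every node and thus induces an outcome. It is a Nash equilibrium if no agent can obtain an outcome that he prefers by changing his own choices. It is a subgame perfect equilibrium if it is a Nash equilibrium in every subgame.

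For a total profile $p$, define the \emph{value} $g[p]$ by recursion. The value of a leaf is its outcome, and the value of a node is its owner's favourite among the values of its children. Backward induction gives a subgame perfect equilibrium, and by induction on $g$ every such equilibrium induces $g[p]$.

Every acyclic relation over $O$ extends to a strict total order. The following lemma is \textit{SPE\_order\_inclusion} from~\cite{LeRoux07}, in the form needed here.

\begin{lemma}\label{lem:incl}
If each agent's preference in $q$ is a subrelation of his preference in $p$, then every subgame perfect equilibrium for $p$ is also one for $q$.
\end{lemma}

\subsection{Rules and Implementation}

A \emph{domain} $\mathcal D$ is a set of acyclic profiles, and a \emph{rule} is a function $f:\mathcal D\to O$. The rule is \emph{unanimous} if it selects $o$ whenever every agent prefers $o$ to all other outcomes.

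\begin{definition}
A game \emph{implements} $f$ if, for every $p\in\mathcal D$, it has a subgame perfect equilibrium for $p$ that induces $f(p)$. The rule $f$ is \emph{$k$-implementable} if each of its restrictions to at most $k$ profiles is implemented by some game.
\end{definition}

On total profiles, $g$ implements $f$ exactly when $g[p]=f(p)$ for all $p$. This is the usual implementation via backward induction.

\subsection{Iterated Maps}

Put $\omega:=m!$ and let $\varphi:O\to O$ be any map. After $m-1$ iterations every point has reached a cycle of $\varphi$. Hence $\varphi^{\omega-1}$ takes its values among the periodic points, on which $\varphi$ is injective. Moreover, $\varphi^{\omega}$ is idempotent.

\section{Why Subgame Perfection?\label{sect:nash}}

The two equilibrium concepts are interchangeable in the existence theorem of~\cite{LeRoux07}, but not in the present question. With two agents and Nash equilibria, pairs of profiles suffice. The next proposition uses the familiar intersection condition of~\cite{MR90,DS91} and is included only for contrast.

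\begin{proposition}[\textit{Nash\_pairwise}]
Let $f$ be a rule for two agents on a non-empty domain. Assume that for any $p,q\in\mathcal D$ some game has $f(p)$ and $f(q)$ as Nash equilibrium outcomes for $p$ and $q$ respectively. Then a single game has $f(p)$ as a Nash equilibrium outcome for every $p\in\mathcal D$.
\end{proposition}

\begin{proof}
In the game for $p$ and $q$, let agent 2 play as in the equilibrium for $p$, and agent 1 as in that for $q$. This yields an outcome $o(p,q)$ that agent 1 does not prefer to $f(p)$ at $p$, and that agent 2 does not prefer to $f(q)$ at $q$. One may take $o(p,p)=f(p)$. Now let agent 1 name a profile $q$, let agent 2 name a profile $p$, and return $o(p,q)$. Always naming the true profile is a Nash equilibrium. \qed
\end{proof}

\section{A Machine with a Gap\label{sect:machine}}

From here until Subsection~\ref{subsect:general} there are two agents, 1 and 2, and all profiles are total.

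\subsection{Definition of the Machine}

\subsubsection{The Informal Way:}
The machine holds an array of bits, all equal to 1 except one, the \emph{gap}. It repeatedly copies this array to a second one and back. On every third lap it chooses a side, left or right, which determines a permutation to apply to the array. So the gap can be moved, but it cannot be removed. A clock counts the laps modulo three, and two markers remember the chosen side.

\subsubsection{The Formal Way:}
Let $r:=277$, a prime, let $\ell\geq 1$, and let $N:=r^\ell$. The elements of $G:=(\mathbb Z/r\mathbb Z)^\ell$ are called \emph{positions}. Define two permutations of $G$ by
\[
\rho_L(x_1,\dots,x_\ell):=(x_2,\dots,x_\ell,x_1),\qquad
\rho_R(x_1,\dots,x_\ell):=(x_2,\dots,x_\ell,x_1+1).
\]
The \emph{registers} come in four \emph{blocks}:
\[
\mathcal A:=\{A_x\mid x\in G\}\cup\{\alpha_0,\alpha_1,\alpha_2\},\qquad
\mathcal B:=\{B_x\mid x\in G\}\cup\{\beta_0,\beta_1,\beta_2\},
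\]
and the singletons $\{M_L\}$ and $\{M_R\}$. The \emph{clauses} are listed below, for all $x\in G$, $S\in\{L,R\}$ and $t\in\mathbb Z/3\mathbb Z$. Each has a target on the left and premises on the right.
\[
\begin{array}{lll}
B_{\rho_S(x)}\leftarrow A_x,\alpha_0,M_S\qquad & B_x\leftarrow A_x,\alpha_1\qquad & B_x\leftarrow A_x,\alpha_2\\[2pt]
\beta_{t+1}\leftarrow\alpha_t & A_x\leftarrow B_x & \alpha_t\leftarrow\beta_t\\[2pt]
M_S\leftarrow\beta_0
\end{array}
\]

The machine walks along a directed graph. Its \emph{named} vertices are the registers, one \emph{writer} per block, a join $J$, a fork $K$, and two \emph{heads} $H_L$ and $H_R$. They are arranged along a main path and two arms:
\[
\begin{array}{l}
J,\ \text{the registers of }\mathcal B,\ \text{their writer},\ \text{the registers of }\mathcal A,\ \text{their writer},\ K;\\[2pt]
K,\ H_S,\ M_S,\ \text{its writer},\ J\qquad(S=L,R).
\end{array}
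\]
The fork and the registers of $\mathcal B$ have colour 2. The join, the heads and the other registers have colour 1. A writer has the colour opposite to that of its block. Note that the premises of a clause have the colour opposite to that of its target.

There are arcs $K\to H_L$ and $K\to H_R$. Any other two consecutive named vertices are connected by a directed path through three or four new \emph{plain} vertices, so that colours alternate along all arcs. Two vertices are \emph{linked} if they are adjacent, or if one is a register and the other is its writer.

A \emph{state} is a triple $(b,c,\lambda)$, where $b\to c$ is an arc and $\lambda$ maps the vertices to $\{0,1\}$. The machine is then at $c$. A clause is \emph{enabled} if $\lambda$ is 1 at all its premises. A \emph{step} leads to a state $(c,d,\lambda')$, where $\lambda'$ agrees with $\lambda$ except as follows.

\begin{itemize}
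\item If $c$ is a register, then $\lambda'(c)=1$ if and only if some clause with target $c$ is enabled.
\item If $c=K$, only the following steps are allowed. When $\lambda(\beta_0)=1$, the machine may go to either head, and both heads are set to 1. When $\lambda(\beta_1)=1$, it may go to $H_L$, which is set to 0. When $\lambda(\beta_2)=1$, it may go to $H_R$, which is set to 0.
\end{itemize}

The initial state is $(b_0,J,\lambda_0)$. Here $b_0$ precedes $J$ on the right arm, and $\lambda_0$ is 1 exactly at $\alpha_2$ and at the $A_x$ with $x\neq 0$. A \emph{run} is a finite sequence of steps from the initial state, and the states on runs are called \emph{reachable}.

\subsection{Rounds\label{subsect:rounds}}

A lap leads from $J$ to $J$, and a \emph{round} consists of three laps. Assume that a round starts with exactly one register $A_x$ at 0, with $\alpha_2$ as the only $\alpha_t$ at 1, and with the heads and markers at 0. This holds initially. The position $x$ is the gap.

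\begin{enumerate}
\item The first lap copies the array unchanged and reaches $K$ with $\beta_0$ at 1. It chooses a side $S$, and sets both heads and $M_S$ to 1.
\item The second lap moves the gap to $\rho_S(x)$ and reaches $K$ with $\beta_1$ at 1. It sets $H_L$ and $M_L$ to 0.
\item The third lap copies the array unchanged and reaches $K$ with $\beta_2$ at 1. It sets $H_R$ and $M_R$ to 0.
\end{enumerate}

So the assumption holds again for the next round. The following lemma collects what is needed about runs.

\begin{lemma}[\textit{run\_facts}]\label{lem:run}
Let $(b,c,\lambda)$ be reachable.
\begin{enumerate}
\item If $K\in\{b,c\}$, then exactly one $\beta_t$ is at 1, and $t$ is called the clock. If $c=K$ and $t=0$, both heads are at 0.
\item If $c=J$, then exactly one $A_x$ is at 0.
\item Let $e$ be a register such that $e\to b$, or such that its writer is $b$ or $c$. Then $\lambda(e)=1$ if and only if some clause with target $e$ is enabled. Moreover, no premise of a clause with target $e$ is equal or linked to $b$ or $c$.
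\end{enumerate}
\end{lemma}

\begin{proof}
The first two items follow from the description of rounds. For the third, only registers of the block of $e$ have changed since $e$ was updated, and the premises lie in other blocks. The last claim follows from the three or more plain vertices that separate registers and writers from the other named vertices. \qed
\end{proof}

\section{From the Machine to Preferences\label{sect:tests}}

\subsection{Definition of the Test Profiles}

\subsubsection{The Informal Way:}
There is one profile per vertex $c$. Some outcomes make a demand at $c$, and in the profile of $c$ both agents like high demands. So a demand travels towards the root unless it is displaced by an outcome with a large enough supply. The outcome that represents leaving a vertex makes a demand at the next vertex. The preferences are arranged so that meeting this demand requires leaving the next vertex in turn. The only way to end the process is to demand an array without a gap.

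\subsubsection{The Formal Way:}
Each outcome $o$ has a \emph{demand} $\delta_c(o)\in\{0,1,2\}$ and a \emph{supply} $\sigma_c(o)\in\{0,1,2\}$ at each vertex $c$. Both are 0 unless stated otherwise. There are four kinds of outcomes.

\begin{itemize}
\item Each vertex $c$ has one \emph{spacer} $u_c$.
\item Each vertex $c$ has a set $V_c$ of \emph{entries}. If $c$ is not a head, it has one entry, with supply 2 at $c$. A head $c$ has two. One has supply 1 at $c$ and demand 1 at $\beta_0$. The other has supply 2 at $c$, and demand 1 at $\beta_1$ if $c=H_L$, or at $\beta_2$ if $c=H_R$.
\item Each vertex $c$ has a set $Y_c$ of \emph{exits}. If $c\neq K$, it has one exit with demand 2 at the successor of $c$. The join has further exits, the \emph{stops}, each with demand 1 at every $A_x$. The fork has four exits, with the following demands:
\[
\begin{array}{ll}
1\text{ at }\beta_0\text{ and }1\text{ at }H_L,\qquad & 1\text{ at }\beta_1\text{ and }2\text{ at }H_L,\\
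1\text{ at }\beta_0\text{ and }1\text{ at }H_R, & 1\text{ at }\beta_2\text{ and }2\text{ at }H_R.
\end{array}
\]
\item Each clause has one \emph{write}, with supply 1 at its target and demand 1 at each premise.
\end{itemize}

There are at most $10N+76$ vertices and $5N+8$ clauses, hence at most $35N+241$ outcomes other than stops. For any $m\geq 36N$, take as many stops as needed to have exactly $m$ outcomes. There is then at least one stop.

Fix a vertex $c$. Let $U_c$ be the set of spacers of its successors. Let $Z_c$ consist of the exits of its successors, and of the writes whose target is $c$ or has $c$ as its writer. At $c$, an outcome is
\begin{itemize}
\item \emph{strong} if it is in $V_c\cup Z_c$,
\item \emph{weak} if it is in $\{u_c\}\cup U_c\cup Y_c$,
\item \emph{special} if it is strong or weak, and \emph{ordinary} otherwise.
\end{itemize}
Thus an entry is special only at its own vertex. A spacer or an exit is special at its own vertex and at the predecessors of that vertex. A write is special at its target and at the target's writer. An outcome that is special at $c$ has no demand at $c$.

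Let $O_c^t$ be the set of ordinary outcomes with demand $t$ at $c$, and $S_c^t$ the set of strong outcomes with supply $t$ at $c$. Let $j_c$ be the agent whose number is the colour of $c$, and let $i_c$ be the other agent. The \emph{test profile} $P_c$ ranks the outcomes as follows, from worst to best.
\[
\begin{array}{ll}
i_c:\quad & u_c<V_c<U_c<Z_c<Y_c<O_c^0<O_c^1<O_c^2\\[3pt]
j_c: & Y_c<u_c<U_c<O_c^0<S_c^0<O_c^1<S_c^1<O_c^2<S_c^2
\end{array}
\]
The order within each set is arbitrary. Distinct vertices have distinct test profiles, since $u_c$ is the only spacer that an agent ranks last in $P_c$.

Write $g(c)$ for $g[P_c]$, the value of $g$ at $c$, and put $D_c(g):=\delta_c(g(c))$. The game $g$ is \emph{active} at $c$ if $g(c)$ is special at $c$. It is strong or weak at $c$ if $g(c)$ is.

\subsection{Descending a Game}

The lemmas of this subsection concern arbitrary games over $O$. The first one says that only a supply can hide a demand.

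\begin{lemma}[\textit{demand\_step}]\label{lem:step}
If $g'$ is a child of $g$ and $D_c(g')>D_c(g)$, then $g$ is strong at $c$ and $\sigma_c(g(c))\geq D_c(g')$.
\end{lemma}

\begin{proof}
Let $t:=D_c(g')\geq 1$. The owner of $g$ prefers $g(c)$ to an element of $O_c^t$, although $g(c)$ has a smaller demand. By the two rankings, $g(c)\in S_c^{t'}$ for some $t'\geq t$. \qed
\end{proof}

The next lemma relates the values at two vertices of opposite colours.

\begin{lemma}[\textit{two\_colours}]\label{lem:two}
Let $c$ and $e$ have opposite colours.
\begin{enumerate}
\item If $g$ is active at $c$ and at $e$, then $c$ and $e$ are linked.
\item If $g(c)\in V_c$ and $g$ is active at $e$, then $e\to c$.
\item If $g$ is active at $c$, and $e$ is not linked to $c$, then $\delta_e(g(c))\leq D_e(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $i_c\neq i_e$. Descend from $g$ as follows. At a node of $i_c$ take a child with the same value at $e$, and at a node of $i_e$ take a child with the same value at $c$. The leaf $o$ so reached is at most $g(c)$ for $i_c$ in $P_c$, and at most $g(e)$ for $i_e$ in $P_e$. The special outcomes form initial segments of these two orders. So, if $g$ is active at both vertices, then $o$ is special at both, which gives item 1. If moreover $g(c)\in V_c$, then $o\in\{u_c\}\cup V_c$. Being special at $e$, it equals $u_c$, and $e\to c$. This gives item 2.

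For item 3, descend to a leaf labelled $g(c)$ through games with that same value at $c$. By item 1, none of them is active at $e$. By Lemma~\ref{lem:step}, $D_e$ does not increase on the way down. \qed
\end{proof}

The third lemma finds an exit without losing activity at either end of an arc.

\begin{lemma}[\textit{path\_to\_exit}]\label{lem:path}
Let $b\to c$. Assume that $g$ is active at $b$ and $c$, and strong at one of them at least. Then some branch leads from $g$ to a leaf in $Y_c$ through games that are all active at $b$ and $c$.
\end{lemma}

\begin{proof}
First, a node that satisfies the assumption has a child that satisfies it. Suppose that its owner is $j_b=i_c$, the other case being symmetric. All children are active at $c$, since the special outcomes are the worst ones for $i_c$. If the node is strong at $b$, take a child with the same value at $b$. Otherwise it is weak at $b$ and strong at $c$. All children are then weak at $b$, since the weak outcomes are the worst ones for $j_b$. Take a child with the same value at $c$.

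The descent ends at an outcome that is special at $b$ and $c$, hence in $\{u_c\}\cup Y_c$. It is not $u_c$, which is weak at both vertices. \qed
\end{proof}

\subsection{No Game Passes All the Tests}

A game $g$ \emph{fits} a state $(b,c,\lambda)$ if it is active at $b$, if $g(c)\in V_c$, and if $D_e(g)\leq\lambda(e)$ for every vertex $e$. Each of these requirements concerns the value of $g$ at a single test profile.

\begin{proposition}[\textit{no\_fit}]\label{prop:nofit}
No game fits a reachable state.
\end{proposition}

\begin{proof}
Otherwise, let $g$ be a smallest game that fits some reachable state $(b,c,\lambda)$. Let $\pi$ be a branch given by Lemma~\ref{lem:path}, ending at $y\in Y_c$. By Lemma~\ref{lem:step}, for every vertex $e$ and every game $g'$ on $\pi$,
\begin{equation}\label{eq:bound}
D_e(g')\leq\max\bigl(\{\lambda(e)\}\cup\{\sigma_e(g''(e))\mid g''\text{ on }\pi\}\bigr).
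\end{equation}
Call a vertex \emph{far} if it is neither equal nor linked to $b$ or $c$. Its colour is opposite to that of $b$ or of $c$, so no game on $\pi$ is active there, by Lemma~\ref{lem:two}.1. Hence $D_e\leq\lambda(e)$ on $\pi$ for every far $e$.

\smallskip
\emph{Step 1: $D_e\leq\lambda(e)$ on $\pi$ whenever $e$ is not a successor of $c$.}
At $b$ and $c$ the demands are 0, by activity. For any other such $e$, let $o$ be a value at $e$ on $\pi$ with $\sigma_e(o)>0$. By (\ref{eq:bound}), it suffices to prove $\sigma_e(o)\leq\lambda(e)$. There are two cases.

Suppose that $o$ is a write with target $e$. The register $e$ is not far and is not a successor of $c$, so $e\to b$ or its writer is $b$ or $c$. By Lemma~\ref{lem:run}.3, the premises of $o$ are far. They have the colour opposite to that of $e$ and are not linked to $e$. By Lemma~\ref{lem:two}.3, $\lambda$ is therefore 1 at all of them. So the clause is enabled, and $\lambda(e)=1=\sigma_e(o)$ by Lemma~\ref{lem:run}.3.

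Suppose that $o\in V_e$. Lemma~\ref{lem:two}.2 gives $b\to e$, so $b=K$ and $e$ is the head other than $c$. The register $\beta_t$ demanded by $o$ is far, so $t$ is the clock, by Lemma~\ref{lem:two}.3. If $t\neq 0$, the machine would have gone to $e$ rather than $c$. Hence $t=0$, and $\sigma_e(o)=1=\lambda(e)$.

\smallskip
\emph{Step 2: $y$ determines a step to a state $(c,d,\lambda')$ with $\delta_d(y)>\lambda(d)$.}
By Step 1 and Lemma~\ref{lem:run}.2, $y$ is not a stop. So, if $c\neq K$, then $y$ has demand 2 at the successor $d$ of $c$. If $c=K$, then $y$ demands some $\beta_t$ and some head $d$. By Step 1, $t$ is the clock, so the step to $d$ is allowed. Either $\delta_d(y)=2$, or else $t=0$ and $\delta_d(y)=1>\lambda(d)$ by Lemma~\ref{lem:run}.1.

\smallskip
\emph{Step 3: a smaller game fits $(c,d,\lambda')$.}
By (\ref{eq:bound}), some $g'$ on $\pi$ satisfies $\sigma_d(g'(d))\geq\delta_d(y)$. Writes supply only 1, and only at registers, so $g'(d)\in V_d$. The game $g'$ is active at $c$, and its demands at $c$ and $d$ are 0. At every other vertex that is not a successor of $c$, Step 1 applies and $\lambda'$ agrees with $\lambda$.

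There remains the other head $e$, when $c=K$. A value at $e$ on $\pi$ with positive supply is an entry. By Lemma~\ref{lem:two}.3, it demands $\beta_t$ for the current clock $t$. For $t\neq 0$ the only such entry belongs to $d$, so (\ref{eq:bound}) gives $D_e(g')\leq\lambda(e)=\lambda'(e)$. For $t=0$ the entry has supply 1, so $D_e(g')\leq 1=\lambda'(e)$.

Thus $g'$ fits $(c,d,\lambda')$. Finally, $g$ is not active at $d$, by Lemma~\ref{lem:two}.2, since $g(c)\in V_c$ and there is no arc $d\to c$. So $g'$ is a proper subgame of $g$, a contradiction. \qed
\end{proof}

\section{From Runs to Games\label{sect:runs}}

\subsubsection{The Informal Way:}
A run is written as a nested game, with its first step at the root. The innermost game stops although the array has a gap. The only test profile that can object is that of the final gap.

\subsubsection{The Formal Way:}
A \emph{context} is a game with one placeholder $\square$ among its leaves. To a step from $(b,c,\lambda)$ to $(c,d,\lambda')$ associate the context
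\begin{equation}\label{eq:context}
v\vee_{i_c}\Bigl(u_c\vee_{j_c}\bigl(y\vee_{i_c}(W\vee_{i_c}\square)\bigr)\Bigr).
\end{equation}
Here $v$ is the entry of $c$ and $y$ is its exit with a demand at $d$. At a head or at the fork, take the one that demands $\beta_t$ for the current clock $t$. If $c$ is a writer, $W$ is the game where $i_c$ chooses among the writes of the enabled clauses with target in its block. If there is no such clause, or if $c$ is not a writer, $W\vee_{i_c}\square$ stands for $\square$.

Let $g_{\mathrm{end}}:=v\vee_{i_J}(u_J\vee_{j_J}Y)$, where $v$ is the entry of $J$ and $Y$ lets agent 1 choose among the stops. The \emph{game of a run} that ends at $J$ is obtained by nesting the contexts of its steps, the first one outermost, around $g_{\mathrm{end}}$.

\begin{lemma}[\textit{one\_error}]\label{lem:honest}
Let $g$ be the game of a run that ends at $J$ with gap $x$. At every test profile other than $P_{A_x}$, the value of $g$ meets the requirements for fitting the initial state.
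\end{lemma}

\begin{proof}
In a state $s=(b,c,\lambda)$, call a register $e$ \emph{pending} if $c$ lies on the path from $e$, excluded, to its writer, included. Put $\mu_s(e):=\lambda(e)$ if $e$ is a register that is not pending, and $\mu_s(e):=0$ for all other vertices. Let $g_s$ be the subgame built from the part of the run that starts at $s$. It suffices to prove the following for every $e\neq A_x$.
\begin{itemize}
\item If $e=c$, then $g_s(e)$ is the entry $v$ at the root of $g_s$.
\item If $e=b$, then $g_s(e)\in Y_c$.
\item In all cases, $D_e(g_s)\leq\mu_s(e)$.
\end{itemize}
Fix $e$ and proceed by induction from the end of the run. For $g_{\mathrm{end}}$, the first two claims are read off the rankings. The third holds because the stops demand only registers $A_{x'}$, which are at 1 for $x'\neq x$. Now consider a step from $s$ to $s'=(c,d,\lambda')$, so that $g_s$ is (\ref{eq:context}) applied to $g_{s'}$.

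\emph{Case $e=c$.} The values of $g_{s'}$ and $W$ are in $Z_c$. Agent $i_c$ prefers $y$ to them, agent $j_c$ prefers $u_c$ to $y$, and agent $i_c$ prefers $v$ to $u_c$.

\emph{Case $e=b$.} The root of $g_{s'}$ belongs to $i_d=i_b$ and offers an entry of $d$, which is ordinary at $b$. So $g_{s'}(b)$ is ordinary. It lies in $O_b^0$ because $\mu_{s'}(b)=0$. The value of $W$ and the entry $v$ also lie in $O_b^0$. Agent $i_c=j_b$ prefers $y\in S_b^0$ to all three, and agent $j_c=i_b$ prefers $y\in Z_b$ to $u_c\in U_b$. So $g_s(b)=y$.

\emph{Case $e=d$.} The entry $g_{s'}(d)$ has supply $\delta_d(y)$, so agent $i_c=j_d$ prefers it to $y$. No other leaf of the context has a demand at $d$. So $D_d(g_s)=0$.

\emph{Other cases.} A leaf of the context has a demand at $e$ only if $e$ is a register that is at 1 and is not pending, and that demand is 1. Moreover $\mu_{s'}(e)=\mu_s(e)$, unless $c$ is the writer of $e$ and $\lambda(e)=1$. In that case $W$ contains a write for $e$, by Lemma~\ref{lem:run}.3. Agent $i_c=j_e$ prefers it to every outcome with demand 1 at $e$, so $D_e(g_s)=0$. \qed
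\end{proof}

\section{What a Profile Can See\label{sect:see}}

In this section $p$ is an arbitrary total profile. At $p$, a context acts as a map from $O$ to $O$, sending the value of the placeholder to the value of the whole. The map of (\ref{eq:context}) is a composition of at most four \emph{elementary} maps. An elementary map sends $o$ to a fixed agent's favourite among $o$ and a fixed outcome.

A profile might locate the gap in two ways: by noticing which writes are missing, or by counting the left and right choices. The next two subsections deal with these in turn.

\subsection{Missing Writes}

Consider a round with side $S$ that starts with gap $x$. Its context depends only on $S$ and $x$. The round passes six times through the writers of $\mathcal A$ and $\mathcal B$, and $x$ affects only the six corresponding games $W$.

Each of these games offers all but one of the elements of a \emph{full set} of writes that does not depend on $x$. The full set contains one clock write and, for each position $z$, one write with premise $A_z$ or $B_z$, said to have index $z$. The index of the missing write is $x$ or $\rho_S(x)$. Let $\Phi_S$ be the map at $p$ of the context obtained by restoring the six missing writes.

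Call a position $z$ \emph{watched} by $p$ if, in one of the at most twelve full sets, the favourite element of the choosing agent has index $z$. Also call $z$ watched if $p=P_{A_z}$.

\begin{lemma}[\textit{few\_watched}]\label{lem:watched}
At most $13$ positions are watched by $p$. If $x$ and $\rho_S(x)$ are not watched, the round with side $S$ that starts with gap $x$ has map $\Phi_S$.
\end{lemma}

\begin{proof}
A set has one favourite element, and removing any other element leaves the favourite unchanged. \qed
\end{proof}

\subsection{Counting the Choices}

The maps $\Phi_L$ and $\Phi_R$ may have long cycles. However, they differ in a bounded number of elementary factors. As a result, right choices cannot be counted modulo $r$ if they are suitably diluted among left choices.

\begin{lemma}[\textit{short\_cycles}]\label{lem:cycles}
Every cycle of $\Gamma:=\Phi_R\circ\Phi_L^{\omega-1}$ has length at most $272$. Hence $\Gamma^\nu$ is the same map for all multiples $\nu\geq m$ of $272!$.
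\end{lemma}

\begin{proof}
The contexts that define $\Phi_L$ and $\Phi_R$ differ only at the fork and along the arm in the first lap, and at the writer of $\mathcal B$ in the second lap. An arm has at most 15 inner vertices, so this amounts to at most 17 steps. Deleting at most 68 elementary factors from either composition therefore leaves the same map $\Psi$.

Follow the computation of $\Phi_S(o)$. If none of the deleted factors changes the current value, the result is $\Psi(o)$. If one of them does, the current value becomes the fixed outcome of that factor, which determines the result. So there is a set $X_S$ of at most 68 outcomes such that, for every $o$,
\[
\Phi_S(o)=\Psi(o)\quad\text{or}\quad\Phi_S(o)\in X_S .
\]
Let $Q$ be the set of periodic points $o$ of $\Phi_L$ with $\Phi_L(o)\in X_L$. It has at most 68 elements, by injectivity. So $X:=X_R\cup\Phi_R(Q)$ has at most 136 elements. Every periodic point $o$ of $\Phi_L$ satisfies $\Phi_R(o)=\Phi_L(o)$ or $\Phi_R(o)\in X$. Since $\Phi_L^{\omega-1}$ takes only periodic values, every outcome $o$ satisfies
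\[
\Gamma(o)=\Phi_L^{\omega}(o)\quad\text{or}\quad\Gamma(o)\in X .
\]
If the first alternative holds at both $o$ and $\Gamma(o)$, then $\Gamma(o)$ is a fixed point, because $\Phi_L^\omega$ is idempotent. So on a cycle of length greater than 1, one of any two consecutive points lies in $X$. The length is thus at most $2|X|\leq 272$. \qed
\end{proof}

\subsection{Jumps}

A sequence of rounds is written as a word over $\{L,R\}$. Since $\ell$ divides $\omega$, the word $RL^{\omega-1}$ adds 1 to the first coordinate of the gap. For positions $x$ and $x'$, define the \emph{jump} from $x$ to $x'$ as
\[
(RL^{\omega-1})^{\nu_1}L\ (RL^{\omega-1})^{\nu_2}L\ \cdots\ (RL^{\omega-1})^{\nu_\ell}L .
\]
Here $\nu_h$ is the least multiple of $272!$ that is at least $m$ and congruent to $x'_h-x_h$ modulo $r$. It exists because $r$ is a prime greater than 272. Note that jumps do not depend on $p$.

Starting from $x$, the gap before the $h$-th factor is
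\[
z^h:=(x_h,\dots,x_\ell,x'_1,\dots,x'_{h-1}),
\]
and the final gap is $x'$. The profile $p$ \emph{sees} the jump if the gap is watched at the beginning or at the end of one of its rounds. The next lemma says that most jumps are unseen, and that all unseen jumps look alike. Put
\[
\varepsilon:=13\,r\,\ell^2/N .
\]

\begin{lemma}[\textit{unseen\_jumps}]\label{lem:jumps}
All jumps that $p$ does not see have the same map $\Theta_p$ at $p$. The profile $p$ sees at most a fraction $\varepsilon$ of all jumps, and at most a fraction $\varepsilon$ of the jumps from a position to itself.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:watched}, an unseen jump has map $\Gamma^{\nu_1}\circ\Phi_L\circ\dots\circ\Gamma^{\nu_\ell}\circ\Phi_L$. By Lemma~\ref{lem:cycles}, this does not depend on the $\nu_h$.

During the $h$-th factor, every gap is obtained from $z^h$ by adding a constant to the first coordinate and then rotating the coordinates. These are $r\ell$ bijections of $G$. Draw $x$ uniformly, and either draw $x'$ uniformly and independently or take $x'=x$. In both cases $z^h$ is uniform. Each of the $r\ell^2$ resulting positions is thus watched with probability at most $13/N$. \qed
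\end{proof}

Call a position $x$ \emph{safe} for $p$ if the jump from $x$ to itself is unseen, and more than half of the jumps from $x$ are unseen. By Lemma~\ref{lem:jumps}, at most a fraction $\varepsilon$ of the positions fail the first condition, and at most a fraction $2\varepsilon$ fail the second. So at most $3\varepsilon N$ positions are unsafe. Note that a watched position is unsafe.

\section{Implementability Is Not Local\label{sect:main}}

\subsection{The Total Order Case}

\subsubsection{The Informal Way:}
For each profile, collect the values of the games whose gap comes to rest at a safe position, and let the rule select agent 1's favourite among them. A gap that is safe for one profile can be moved on, unnoticed by that profile, until it is safe for many profiles at once.

\subsubsection{The Formal Way:}
Let $k\geq 1$ be an integer with $6k\varepsilon\leq 1$. A \emph{tour} is a run made of successive jumps, starting from the initial gap $0$. It is \emph{good} for $p$ if it ends with $\omega$ jumps from $x$ to $x$, for some $x$ that is safe for $p$. Good tours exist, since safe positions do. Define
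\[
F(p):=\{\,g[p]\mid g\text{ is the game of a tour that is good for }p\,\},
\]
and let $f(p)$ be agent 1's favourite element of $F(p)$ at $p$. This defines a rule on all total profiles.

\begin{proposition}[\textit{not\_implementable}]\label{prop:global}
No game implements $f$.
\end{proposition}

\begin{proof}
For each vertex $e$, the outcome $f(P_e)$ is the value at $P_e$ of the game of a tour that is good for $P_e$. If $e=A_x$, then $x$ is watched by $P_e$, so that tour does not end with gap $x$. By Lemma~\ref{lem:honest}, $f(P_e)$ meets the requirements at $P_e$ for fitting the initial state, whatever $e$ is. A game implementing $f$ would therefore fit the initial state, contrary to Proposition~\ref{prop:nofit}. \qed
\end{proof}

\begin{proposition}[\textit{locally\_implementable}]\label{prop:local}
For all total profiles $p_1,\dots,p_k$ there is a game $g$, using every outcome, such that $g[p_h]=f(p_h)$ for $h=1,\dots,k$.
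\end{proposition}

\begin{proof}
Fix $h$. Take a tour that is good for $p_h$ and whose game has value $f(p_h)$ at $p_h$, and let $x$ be its final gap. For more than $N/2$ positions $x'$, the jump from $x$ to $x'$ is unseen by $p_h$. At most $3k\varepsilon N\leq N/2$ positions are unsafe for one of $p_1,\dots,p_k$. So one of these $x'$ is safe for all $k$ profiles.

Extend the tour by the jump from $x$ to $x'$, and then by $2\omega-1$ jumps from $x'$ to itself. Let $g_h$ be the game of the extended tour. At $p_h$, the extension replaces $\Theta_{p_h}^{\omega}$ by $\Theta_{p_h}^{3\omega}$ just above $g_{\mathrm{end}}$. These maps are equal, so $g_h[p_h]=f(p_h)$. Moreover, the extended tour is good for all $k$ profiles.

Let $g$ be the game where agent 1 chooses among $g_1,\dots,g_k$. At $p_h$, all his options have values in $F(p_h)$, and one of them is his favourite element $f(p_h)$ of that set. So $g[p_h]=f(p_h)$.

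Finally, a jump contains rounds of each side that start from at least two different gaps. A write that is missing from one of them occurs in another. So the game of any tour with at least one jump uses every outcome. \qed
\end{proof}

\subsection{General Case\label{subsect:general}}

The main theorem extends the two propositions to any number of agents and to acyclic preferences.

\begin{theorem}[\textit{implementability\_not\_local}]\label{thm:main}
There are constants $\gamma>0$ and $m_0$ such that the following holds for all $n\geq 2$ and $m\geq m_0$. Let $\mathcal D$ be a domain of acyclic profiles, for $n$ agents and $m$ outcomes, that contains all total profiles. Then some unanimous rule on $\mathcal D$ is $\lfloor\gamma m/\log^2 m\rfloor$-implementable but is implemented by no game.
\end{theorem}

\begin{proof}
Let $\ell$ be the greatest integer with $36r^\ell\leq m$. Then $N>m/(36r)$ and $\ell\leq\log m$. Put $k:=\lfloor N/(78r\ell^2)\rfloor$, so that $6k\varepsilon\leq 1$. With $\gamma:=1/(36\cdot 78\,r^2)$ and $m$ large enough, $k\geq\lfloor\gamma m/\log^2 m\rfloor\geq 1$. Let $f$ be the two-agent rule defined above.

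For each $q\in\mathcal D$, fix a total profile $\bar q$ that extends it. Define $\hat f(q)$ by applying $f$ to the preferences of agents 1 and 2 in $\bar q$.

Given $q_1,\dots,q_k$, Proposition~\ref{prop:local} yields a game $g$, played by agents 1 and 2 only, such that $g[\bar q_h]=\hat f(q_h)$ for all $h$. By Lemma~\ref{lem:incl}, $g$ implements $\hat f$ on these profiles. Also, $g$ uses every outcome. So, if all agents rank the same outcome first in $\bar q_h$, this outcome is $g[\bar q_h]$. Hence $\hat f$ is unanimous.

Suppose that a game implements $\hat f$. Consider the total profiles in which agents $3,\dots,n$ have the same preference as agent 1, and hand their nodes over to agent 1. This does not change the values at these profiles. The resulting game implements $f$, contrary to Proposition~\ref{prop:global}. \qed
\end{proof}

The theorem can be restated in terms of axioms. A \emph{$k$-profile condition} is any set of forbidden lists $(q_1,o_1),\dots,(q_k,o_k)$. A rule satisfies it if no forbidden list consists of profiles paired with their values under the rule. The set may be defined in any way, and it may depend on $n$ and $m$.

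\begin{corollary}
Let $n$, $m$ and $\mathcal D$ be as in Theorem~\ref{thm:main}, and let $k\leq\gamma m/\log^2 m$. No $k$-profile condition characterises implementability among the unanimous rules on $\mathcal D$.
\end{corollary}

\begin{proof}
On any $k$ profiles, $\hat f$ agrees with a rule $q\mapsto g[\bar q]$ for a game $g$ that uses every outcome. That rule is unanimous and implementable on all of $\mathcal D$. So $\hat f$ satisfies every $k$-profile condition that the unanimous implementable rules satisfy. \qed
\end{proof}

\subsection{Limitation}

The rule $f$ is not Pareto efficient. Indeed, let $c$ be a plain vertex of colour 1. The root of the game of a tour belongs to $i_c$ and offers an outcome that is ordinary at $c$. So $f(P_c)$ is ordinary, and it lies in $O_c^0$ by Lemma~\ref{lem:honest}. Both agents prefer the exit with demand 2 at $c$. Hence the theorem makes no claim about efficient rules. It also makes none about games with lotteries or simultaneous moves, or about conditions that involve all profiles at once.

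\section{Conclusion}

Whether equilibria exist in all sequential games is settled by acyclicity, a condition on one preference at a time. This paper shows that there is no comparable test for whether prescribed subgame perfect outcomes come from a single game. Even for two agents, for unanimous rules, and on the full domain of total or acyclic preferences, a test must sometimes inspect $\Omega(m/\log^2 m)$ profiles together. In particular, the pairwise characterisation known for voting agendas has no counterpart for sequential games, whatever fixed number replaces two.

The rule built here is refuted by its $O(m)$ test profiles. It remains open whether some polynomial number of profiles always suffices for a fixed number of agents on the full domain.

\end{document}
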